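# The Error Induced by a Robust Loss in Distributed Kernel Gradient Descent Grows with the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known generalization bounds for kernel gradient descent with a windowed loss $G(u^2/\sigma^2)$ contain an extra term $T^{p+1}\sigma^{-2p}$, where $T$ is the number of iterations and $p$ describes $G$ near zero. Skewed noise explains the factor $\sigma^{-2p}$, and the growth in $T$ looks like an artifact of the proof. We show that growth in $T$ is unavoidable, and we determine its order. For concave windows the worst-case extra error is $\sigma^{-2p}\sqrt{\tau/G(\tau)}$, where $\tau=T\sigma^{-4p-2}$. This is sharp up to constants for the Fair and Welsch losses, and up to a factor $\sqrt{\log(e+\tau)}$ in general. Neither averaging nor Newton–Raphson communication reduces it. At the standard stopping time, uniform consistency therefore requires polynomial growth of $\sigma$. At a fixed scale the error can tend to infinity on a single problem with bounded outputs and zero regression function, even for a convex loss.

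**Mathematics Subject Classification (2020):** 68Q32, 68W15, 62G08, 62G35

## 1 Introduction

Divide-and-conquer kernel methods split $N$ observations among $m$ machines and average the local estimators. For least squares they attain the minimax rate when $m$ is not too large [3, 4, 5]. Meng, Mao and Guo [1] extended this theory to distributed kernel-based robust gradient descent (DKRGD). With regularity $r>1/2$, capacity exponent $s$ and $T=\lceil N^{1/(2r+s)}\rceil$ iterations, each of their three theorems bounds the $L^2$ error by a multiple of
$$N^{-\frac r{2r+s}}+T^{p+1}\sigma^{-2p}.\tag{1}$$
The first term is optimal. This paper asks how far the second can be improved.

The natural guess is $\sigma^{-2p}$. Under bounded noise the robust location of $y$ given $x$ is within $O(\sigma^{-2p})$ of the conditional mean, and least squares gradient descent is stable in $L^2$ under such a change of target.

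The guess is false. The robust location need not be smooth, even when the regression function is zero. While fitting it, the iterates can reach norm $\sigma^{-2p}\sqrt T$ and take values of that size at rare inputs. Least squares would correct those values. A robust loss discounts them as outliers once they exceed $\sigma$, which can happen after about $\sigma^{4p+2}$ iterations.

We make three contributions.

First, we prove a lower bound that grows with $T$. The construction uses features on many time scales. The fast ones carry a rare input past the region where the loss pulls it back, and the slow ones then move it much further.

Second, we prove a matching upper bound, which covers nonconvex losses and every number of machines admitted in [1]. For the three losses of [1] with $p>0$, the extra error is as follows.

| Loss | Bound in [1] | Worst-case order |
|---|---|---|
| Fair | $T^{3/2}\sigma^{-1}$ | $\sigma^{-1}+T^{1/4}\sigma^{-2}$ |
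| Welsch | $T^{2}\sigma^{-2}$ | $\sigma^{-2}+T^{1/2}\sigma^{-5}$ |
| Cauchy | $T^{2}\sigma^{-2}$ | as for Welsch, up to a logarithm |

Third, we construct one kernel and one distribution that attain the bound, up to logarithms, simultaneously for all admissible windows, scales and stopping times.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 discusses earlier work. Section 5 contains the deterministic arguments, and Section 6 completes the proofs.

## 2 Problem Setting and Algorithms

Let $D$ consist of $N$ independent draws from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a compact metric space. Write $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$.

We normalize the window by $G(0)=0$ and $G'(0)=1$, which only rescales the step size. We assume that $G'$ is nonnegative and locally absolutely continuous on $[0,\infty)$, and that for some $p,c_p>0$,
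$$0\le -G''(\xi)\le c_p\,\xi^{p-1}\quad\text{for almost every }\xi>0.\tag{W1}$$
For the lower bounds we also assume that $p$ is the exact exponent:
$$\lim_{\xi\downarrow0}\xi^{-p}\,(1-G'(\xi))=b>0.\tag{W2}$$
The tail of the window enters through $G$ itself and through
$$\Gamma(\xi)=\Big(\int_0^{\sqrt\xi}\sqrt{G'(u^2)}\,du\Big)^2 .$$

**Example 1.** The Fair loss has $G'(\xi)=(1+\sqrt\xi)^{-1}$ and $p=1/2$. It is convex, and $G(\xi)\asymp\Gamma(\xi)\asymp\sqrt\xi$ for large $\xi$.

**Example 2.** The Welsch loss has $G'(\xi)=e^{-\xi/2}$ and $p=1$. Here $G(\xi)\asymp\Gamma(\xi)\asymp1$ for large $\xi$.

**Example 3.** The Cauchy loss has $G'(\xi)=(1+\xi/2)^{-1}$ and $p=1$. Here $G(\xi)\asymp\log\xi$ and $\Gamma(\xi)\asymp\log^2\xi$ for large $\xi$.

Huber's loss satisfies (W1) for every $p$ but fails (W2), so only the upper bound applies to it.

### 2.1 Distributed robust gradient descent

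Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$ and integral operator $L_K$. The empirical operator of a sample $D'$ is $L_{K,D'}$. Put
$$\ell(u)=\tfrac{\sigma^2}{2}G(u^2/\sigma^2),\qquad \psi(u)=\ell'(u)=u\,G'(u^2/\sigma^2).$$
On a sample $D'$ the algorithm is
$$f_{0,D'}=0,\qquad f_{t+1,D'}=f_{t,D'}+\frac\eta{|D'|}\sum_{(x,y)\in D'}\psi\big(y-f_{t,D'}(x)\big)K_x .\tag{2}$$
We count from zero, so our $f_T$ is the $f_{T+1}$ of [1]. Split $D$ into blocks $D_1,\dots,D_m$ of size $n=N/m$. The DKRGD estimator is $\bar f^{\,0}_T=\frac1m\sum_jf_{T,D_j}$.

### 2.2 Communication

Let $g_T(x)=\eta\sum_{i<T}(1-\eta x)^i$. As shown in [1, Section 5.4], the estimator after $l$ Newton–Raphson rounds is
$$\bar f^{\,l}_T=f_{T,D}+\mathcal M^l\big(\bar f^{\,0}_T-f_{T,D}\big),\qquad \mathcal M=I-\frac1m\sum_{j}g_T(L_{K,D_j})\,g_T(L_{K,D})^{-1}.\tag{3}$$
A superscript $\circ$ marks the least squares version of an estimator, obtained by taking $\psi(u)=u$ on the same data. The operator $\mathcal M$ does not depend on the loss.

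## 3 Main Results

We use the assumptions of [1] with normalized constants. Fix $r>1/2$, $s\in(0,1]$, $\eta\in(0,1]$ and an integer $l\ge0$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ that satisfy the following.

**Assumption 1.** $K(x,x)\le1$ for all $x$, and $|y|\le1$ almost surely.

**Assumption 2.** $f_\rho=L_K^ru_\rho$ with $\|u_\rho\|_\rho\le1$.

**Assumption 3.** $\mathcal N(\lambda)=\operatorname{Tr}\big(L_K(L_K+\lambda)^{-1}\big)\le2\lambda^{-s}$ for all $\lambda>0$.

Positive constants $c,C,N_0,\sigma_0$ depend only on $G,\eta,r,s,l$, and also on $A$ in statements that hold with probability $1-N^{-A}$. Throughout, $T\ge1$ and
$$N\ge N_0,\qquad\sigma\ge\sigma_0,\qquad n\ge T\log^5N.\tag{4}$$
For large $N$, each restriction on $m$ in Theorems 1–3 of [1] implies the last inequality. Define
$$\vartheta=\sigma^{-2p},\qquad\tau=T\sigma^{-4p-2},\qquad \Xi^+=\vartheta^2\frac{\tau}{G(\tau)},\qquad \Xi^-=\vartheta^2\frac{\tau}{\Gamma(\tau)} .$$
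Lemma 1 below gives
$$\vartheta^2\le\Xi^-\le\Xi^+\le C\,\Xi^-\log(e+\tau).\tag{5}$$
For the Fair and Welsch losses, $\Xi^-\asymp\Xi^+$.

The first theorem bounds the effect of the loss. It does not use Assumption 3.

**Theorem 1.** *Assume (W1) and (4). For every $(K,\rho)\in\mathcal P$,*
$$\mathbb E\big\|\bar f^{\,l}_T-\bar f^{\,l,\circ}_T\big\|_\rho^2\le C\,\Xi^+ .$$
*For every $A>0$, the same bound holds without the expectation with probability at least $1-N^{-A}$.*

The second theorem shows that this effect occurs, and that it is a bias.

**Theorem 2.** *Assume (W1), (W2) and (4). There is a pair $(K,\rho)\in\mathcal P$, with $f_\rho=0$ and $K$ the linear kernel in dimension at most $1+\log_2T$, such that*
$$\big\|\mathbb E\bar f^{\,l}_T-f_\rho\big\|_\rho^2\ge c\,\Xi^- .$$

When $f_\rho=0$, least squares has $\mathbb E\bar f_T^{\,l,\circ}=0$. Hence Theorem 2 also bounds the left side of Theorem 1 from below.

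**Corollary 1.** *Assume (W1), (W2) and (4), and let $T=\lceil N^{1/(2r+s)}\rceil$. Suppose that $\bar f^{\,l,\circ}_T$ has risk $O(N^{-2r/(2r+s)})$ uniformly over $\mathcal P$. Then*
$$N^{-\frac{2r}{2r+s}}+\Xi^-\ \lesssim\ \sup_{\mathcal P}\mathbb E\big\|\bar f^{\,l}_T-f_\rho\big\|_\rho^2\ \lesssim\ N^{-\frac{2r}{2r+s}}+\Xi^+ .$$
*In particular, as $N\to\infty$:*

1. *For the Fair loss, the worst-case risk tends to zero if and only if $\sigma/T^{1/8}\to\infty$.*
2. *For the Welsch loss, it tends to zero if and only if $\sigma/T^{1/10}\to\infty$.*
3. *For every window, the optimal rate holds if and only if $\sigma\gtrsim T^{r/(2p)}$.*

For $l=0$, the hypothesis on least squares holds under the restrictions on $m$ in [1, Theorem 2]: take $G(\xi)=\xi$ and $\sigma\to\infty$ there. The scale required in [1] is $\sigma\ge T^{(p+1+r)/(2p)}$.

**Remark 1.** Suppose the second term of (1) is replaced by $T^\alpha\sigma^{-2p}$. The smallest valid $\alpha$ is $1/4$ for the Fair loss and $1/2$ for the Welsch and Cauchy losses. The lower bounds also apply to high-probability statements of the form used in [1], since those integrate to bounds in expectation.

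The problem in Theorem 2 depends on $T$ and $\sigma$. Removing that dependence costs only logarithms.

**Theorem 3.** *There is a pair $(K,\rho)\in\mathcal P$ with $f_\rho=0$, depending only on $s$, such that whenever (W1), (W2) and (4) hold,*
$$\big\|\mathbb E\bar f^{\,0}_T-f_\rho\big\|_\rho^2\ge c\,\Xi^+\,\big(\log(eT)\big)^{-9-10/s}.$$

At any fixed scale $\sigma\ge\sigma_0$, the error on this problem grows like $T^{1/4}$ for the Fair loss and like $T^{1/2}$ for the Welsch and Cauchy losses, up to logarithms. So the a priori bound $\|f_T\|_K\lesssim\sqrt T$ used in [1, 2] is nearly attained even in $L^2_{\rho_X}$.

**Remark 2.** For the Cauchy loss, $\Xi^+$ and $\Xi^-$ differ by a factor $\log(e+\tau)$, and we do not close this gap. Also, the lower bounds concern the untruncated estimator of [1]. In our examples the growing error sits at rare inputs, where truncating the predictions would remove it.

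## 4 Related Work

The term $T^{p+1}\sigma^{-2p}$ goes back to the single-machine analysis of Guo, Hu and Shi [2]. That analysis bounds the difference between the robust and quadratic gradients through $\|f_t\|_K\lesssim\sqrt t$. The paper [1] carries this to the distributed setting, building on [4] and on the communication scheme of [6]. Online and decentralized versions with a large scale parameter appear in [7, 8]. We know of no earlier lower bound on the robust term that grows with $T$.

The bias caused by skewed noise, and its decay in $\sigma$, are well known [9, 10]. Lemma 5 records this effect and is not claimed as new. Feng et al. [9] work with uniformly bounded hypothesis classes. Wen, Betken and Koolen [11] clip their Cauchy-loss estimator. Kalogridis [12] assumes that the score of the noise is centered. Each of these choices excludes the mechanism behind Theorem 2.

Designs that mix rare inputs of high leverage with frequent inputs of low leverage are familiar from lower bounds for constrained least squares [13]. The new element here is a sequence of time scales matched to the tail of the window. In the upper bound, we use uniform covering numbers to localize an empirical process, an idea taken from Srebro, Sridharan and Tewari [14].

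## 5 Error decomposition

### 5.1 Preliminaries

Until Section 5.4 we fix one sample of size $n$ and omit it from the notation. Give $\mathbb R^n$ the inner product $\langle a,a'\rangle_n=\frac1n\sum_ia_ia_i'$, and let $Sf=(f(x_i))_{i\le n}$. Then $\|S\|\le1$, and $\hat L=S^*S$ is the empirical operator. Scalar functions act on vectors coordinatewise.

Let $\omega(u)=u-\psi(u)$. Since $\psi'(u)=G'(\xi)+2\xi G''(\xi)$ at $\xi=u^2/\sigma^2$, condition (W1) gives
$$0\le\omega'(u)\le C\vartheta|u|^{2p}.\tag{6}$$
In particular $\ell''\le1$. A gradient step $f\mapsto f^+$ on the empirical loss therefore decreases it by at least $\frac12\|f^+-f\|_K^2$. The initial loss is at most $1/2$, so the Cauchy–Schwarz inequality gives $\|f_t\|_K\le\sqrt t$. The same holds for $f_t^\circ$.

The difference $v_t=f_t-f_t^\circ$ satisfies $v_{t+1}=(I-\eta\hat L)v_t-\eta S^*\omega(y-Sf_t)$. Hence, on every sample,
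$$\|v_t\|_K\le2\sqrt t,\qquad \|v_t\|_K\le C\vartheta\,t^{p+3/2}.\tag{7}$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *The function $\xi/G(\xi)$ is nondecreasing and at most $C(1+\xi)$. Moreover,*
$$\xi G'(\xi)\le G(\xi)\le\Gamma(\xi)\le\xi,\qquad\Gamma(\xi)\le C\,G(\xi)\log(e+\xi).$$

Define the soft threshold $\varphi(u)=\operatorname{sgn}(u)(|u|-\sigma)_+$ and
$$\chi(z,u)=\ell(z-u)-\ell(z)+z\,(u-\varphi(u)).$$

**Lemma 2.** *Fix $B\ge1$. For sufficiently large $\sigma$, all $|z|\le B$ and all $u\in\mathbb R$,*
$$\chi(z,u)\ge\tfrac14\ell(u)-C\vartheta^2,\qquad|\partial_z\chi(z,u)|\le C\big(\ell(u)+\vartheta^2\big),$$
*where $C$ may depend on $B$.*

### 5.2 Comparison with least squares

The least squares residual is $Z_t=y-Sf_t^\circ=\Pi_ty$, where $\Pi_t=(I-\eta SS^*)^t$. Put $a=\min\{r-\frac12,\frac12\}$ and
$$\Delta_t=(t+1)^{-1-a}+\big(T(t+1)\big)^{-1/2},\qquad \Theta(v)=\|v\|_K\sqrt{\tfrac1n\#\{i:|v(x_i)|>\sigma\}} .$$
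Note that $\sum_{t<T}\Delta_t\le C$ and $\|\varphi(Sv)\|_n\le\Theta(v)$.

**Proposition 1.** *Suppose that for all $t\le T$ and all $v$ with $\|v\|_K\le2\sqrt T$,*
$$\begin{aligned}\|Z_{t+1}-Z_t\|_\infty&\le C\Delta_t,\\ |\langle Z_t,\varphi(Sv)\rangle_n|&\le C(t+1)^{-1/2}\,\Theta(v),\\ |\langle Z_{t+1}-Z_t,\varphi(Sv)\rangle_n|&\le C\Delta_t(t+1)^{-1/2}\,\Theta(v).\end{aligned}\tag{8}$$
*Then $\|Sv_T\|_n^2+T^{-1}\|v_T\|_K^2\le C\,\Xi^+$.*

*Proof.* The first line of (8) gives $\|Z_t\|_\infty\le B$ for $t\le T$, with $B$ independent of $\sigma$. Define
$$\begin{aligned}\Phi_t(v)&=\frac1n\sum_i\big[\ell(Z_{t,i}-v(x_i))-\ell(Z_{t,i})+Z_{t,i}v(x_i)\big]\\&=\frac1n\sum_i\chi(Z_{t,i},v(x_i))+\langle Z_t,\varphi(Sv)\rangle_n .\end{aligned}$$
Subtracting the two iterations shows that $v_{t+1}=v_t-\eta\nabla\Phi_t(v_t)$. Since $\ell''\le1$,
$$\Phi_t(v_{t+1})\le\Phi_t(v_t)-\tfrac12\|v_{t+1}-v_t\|_K^2.\tag{9}$$

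Set
$$\mathcal L_t=\frac1n\sum_i\ell(v_t(x_i)),\qquad\mathcal D_t=\sum_{i<t}\|v_{i+1}-v_i\|_K^2,\qquad W_t=\mathcal L_t+\mathcal D_t+\vartheta^2 .$$
We have $\|v_t\|_K^2\le t\,\mathcal D_t$, and $\ell(u)\ge c\sigma^2$ for $|u|>\sigma$. Hence $\Theta(v_t)\le C\sqrt t\,W_t/\sigma$. Lemma 2 and (8) now give
$$\Phi_t(v_t)\ge\tfrac14\mathcal L_t-C\vartheta^2-CW_t/\sigma,\qquad \Phi_{t+1}(v_{t+1})-\Phi_t(v_{t+1})\le C\Delta_tW_{t+1}.$$
Sum (9), use $\Phi_0(v_0)=0$, and take $\sigma_0$ large enough to absorb $CW_t/\sigma$. This yields
$$W_t\le C_1\vartheta^2+C_1\sum_{i=1}^t\Delta_{i-1}W_i,\qquad t\le T .$$

Since $\Delta_{t-1}\le2/t$, the term $i=t$ can be absorbed when $t\ge4C_1$. For smaller $t$, (7) gives $W_t\le C\vartheta^2$ directly. The discrete Gronwall inequality therefore gives $W_T\le C\vartheta^2$.

Thus $\|v_T\|_K^2\le C\vartheta^2T$, so $\xi_i=v_T(x_i)^2/\sigma^2\le C\tau$ for every $i$. By Lemma 1,
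$$v_T(x_i)^2=2\ell(v_T(x_i))\frac{\xi_i}{G(\xi_i)}\le C\,\ell(v_T(x_i))\frac\tau{G(\tau)} .$$
Average over $i$, and use $\mathcal L_T\le C\vartheta^2$ and $\vartheta^2\le\Xi^+$. ∎

### 5.3 The iteration on a ladder

All our examples use the linear kernel on a subset of $\ell^2$. They also use the centered *skewed law*, under which $y=1/2$ with probability $2/3$ and $y=-1$ with probability $1/3$. By (W2), its mean score is
$$\nu=\mathbb E\psi(y)=\tfrac13\Big(G'\big(\tfrac1{4\sigma^2}\big)-G'\big(\tfrac1{\sigma^2}\big)\Big)\sim\tfrac b3(1-4^{-p})\,\vartheta\qquad(\sigma\to\infty).$$
So $\nu\asymp\vartheta$ and $0<\nu\le1/4$ for $\sigma\ge\sigma_0$.

A *ladder* is specified by integers $2\le t_0\le\dots\le t_J$ and positive masses $w_0,\dots,w_J,q$, with $q+\sum_kw_k\le1$ and $w_kt_k\ge1$. For orthonormal vectors $e_0,\dots,e_J$, it consists of:

- the *rungs* $\mathsf r_k=(w_kt_k)^{-1/2}e_k$, which have mass $w_k$ and outputs from the skewed law;
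- the *apex* $\mathsf a=\sum_k\sqrt{w_k}\,e_k$, which has mass $q$ and output $0$.

All other inputs of the problem are orthogonal to $e_0,\dots,e_J$. The points of a ladder lie in the unit ball, and $f_\rho$ vanishes on them.

The ladder contributes $\sum_kt_k^{-1}e_k\otimes e_k+q\,\mathsf a\otimes\mathsf a$ to $L_K$. The map $Q\mapsto\operatorname{Tr}(Q(Q+\lambda)^{-1})$ is subadditive on positive operators, and $x/(x+\lambda)\le(x/\lambda)^s$. Hence its contribution to $\mathcal N(\lambda)$ is at most
$$\Big(q^s+\sum_kt_k^{-s}\Big)\lambda^{-s}.\tag{10}$$

Let $\hat q$ be the empirical mass of the apex, and define
$$H_k=\nu w_k\sqrt{t_k},\qquad F_k(u)=\frac1{nw_k}\sum_{i:\,x_i=\mathsf r_k}\psi(y_i-u).$$
The number $H_k$ is roughly the height to which rung $k$ lifts the prediction at the apex. Put $\zeta_0=1$ and $\zeta_k=G'\big((\eta H_{k-1}/(10\sigma))^2\big)$ for $k\ge1$. We call the ladder *admissible* if
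$$H_{k+1}=2H_k\ \ (k<J),\qquad q\,t_k\zeta_k\le\tfrac1{160}\ \ (k\le J),\qquad t_J/4\le T\le t_J.\tag{11}$$

**Proposition 2.** *Suppose the ladder is admissible and the sample satisfies*
$$\hat q\le2q,\qquad\frac{F_k(0)}\nu\in[\tfrac12,2],\qquad\frac{F_k(0)-F_k(u)}u\in[\tfrac12,2]\tag{12}$$
*for all $k$ and all $0<|u|\le1$. Then $f_T(\mathsf a)\ge\eta H_J/40$.*

*Proof.* Write $f_t(x)=\langle\theta_t,x\rangle$ and $z_{k,t}=\sqrt{w_k}\langle\theta_t,e_k\rangle$. Then
$$h_t:=f_t(\mathsf a)=\sum_kz_{k,t},\qquad f_t(\mathsf r_k)=\nu z_{k,t}/H_k .$$
Let $d_t=\eta\hat q\,\psi(h_t)$. Whenever $|f_t(\mathsf r_k)|\le1$, equations (2) and (12) give
$$z_{k,t+1}=\Big(1-\frac{\eta\beta_{k,t}}{t_k}\Big)z_{k,t}+\frac{\eta\alpha_kH_k}{t_k}-w_kd_t,\qquad\alpha_k,\beta_{k,t}\in[\tfrac12,2].\tag{13}$$
Define
$$P(t)=\sum_kH_k\min\{t/t_k,1\},\qquad \pi_t=P(t+1)-P(t)=\sum_{k:\,t_k>t}\frac{H_k}{t_k}\le\frac\nu{\sqrt{t+1}} .$$
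We prove by induction that, for every $i<T$,
$$\max_k|f_i(\mathsf r_k)|\le1,\qquad0\le d_i\le\eta\pi_i/10.\tag{14}$$

Assume (14) for all $i<t$, where $t\le T$. Solving (13) gives $z_{k,t}=z^+_{k,t}-z^-_{k,t}$, where the two nonnegative parts come from the two forcing terms. Summing geometric series, and using $1-e^{-2x}\ge4x/5$ on $[0,1]$, gives
$$\tfrac\eta5H_k\min\{t/t_k,1\}\le z^+_{k,t}\le4H_k\min\{t/t_k,1\}.$$
Also $z^-_{k,t}\le w_k\sum_{i<t}d_i\le w_k\eta P(t)/10$. Summing over $k$, we obtain
$$\tfrac\eta{10}P(t)\le h_t\le4P(t).\tag{15}$$

Keeping the decay in (13) and splitting the sum at $i=t_k$ gives a second bound,
$$z^-_{k,t}\le w_k\eta\nu\sum_{i<t}\Big(1-\frac\eta{2t_k}\Big)^{t-1-i}(i+1)^{-1/2}\le4w_k\nu\sqrt{t_k}=4H_k .$$
Hence $|f_t(\mathsf r_k)|\le4\nu\le1$, which is the first part of (14) at time $t$.

If $t<T$, choose $k$ with $t_{k-1}\le t<t_k$, where $t_{-1}=0$. Since the heights double,
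$$P(t)=\sum_{j<k}H_j+t\pi_t\le H_k+t_k\pi_t\le2t_k\pi_t .$$
If $k\ge1$, then $h_t\ge\eta H_{k-1}/10$ by (15). So $G'(h_t^2/\sigma^2)\le\zeta_k$, and this also holds for $k=0$. By (11),
$$0\le d_t\le\eta\cdot2q\cdot4P(t)\,\zeta_k\le16\,\eta\,q\,t_k\zeta_k\,\pi_t\le\eta\pi_t/10 .$$
This completes the induction. Finally, apply (15) at $t=T$, where $P(T)\ge H_J/4$. ∎

### 5.4 Decomposition with communication

From now on $\lambda=1/T$ and $\|f\|_\lambda=\|(L_K+\lambda)^{1/2}f\|_K$, so that $\|f\|_\rho\le\|f\|_\lambda$. For a sample $D'$, put
$$\mathcal R_{D'}=\big\|(L_K+\lambda)^{-1/2}(L_K-L_{K,D'})(L_K+\lambda)^{-1/2}\big\|.$$
If $\mathcal R_{D'}\le1/2$, then
$$\tfrac12(L_K+\lambda)\preceq L_{K,D'}+\lambda\preceq\tfrac32(L_K+\lambda).\tag{16}$$
Let $\bar v^{\,l}=\bar f_T^{\,l}-\bar f_T^{\,l,\circ}$. By (3),
$$\bar v^{\,l}-v_{T,D}=\mathcal M^l(\bar v^{\,0}-v_{T,D}).\tag{17}$$
Since $\eta\le g_T\le\eta T$ on $[0,1]$, we always have $\|\mathcal M\|\le1+T$ on $\mathcal H_K$.

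**Proposition 3.** *If $\mathcal R_D$ and all $\mathcal R_{D_j}$ are at most $\varepsilon\le1/2$, then $\|\mathcal Mf\|_\lambda\le C\varepsilon\log(eT)\|f\|_\lambda$.*

*Proof.* Write $L_j=L_{K,D_j}$ and $L_D=L_{K,D}$. The recursion $g_{t+1}(x)=(1-\eta x)g_t(x)+\eta$ gives
$$\mathcal M=\frac\eta m\sum_j\sum_{i<T}(I-\eta L_j)^{T-1-i}\,(L_j-L_D)\,g_i(L_D)g_T(L_D)^{-1}.$$
The operator $g_i(L_D)g_T(L_D)^{-1}$ is a contraction that commutes with $L_D$, so by (16) it is bounded by a constant in $\|\cdot\|_\lambda$. Next,
$$\|(L_K+\lambda)^{-1/2}(L_j-L_D)f\|_K\le2\varepsilon\|f\|_\lambda .$$
Finally, (16) and spectral calculus give
$$\|(I-\eta L_j)^kf\|_\lambda\le\frac C{k+1}\|(L_K+\lambda)^{-1/2}f\|_K\qquad(k<T).$$
Combine these three bounds and sum over $i$. ∎

## 6 Proofs of Main Results

### 6.1 Preliminary Lemmas

In this subsection the sample has any size $n$ with $T\log^5N\le n\le N$. We use two published results.

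The first is the following standard consequence of the operator Bernstein inequality [15], of the kind used in [5, 6]. If $K(x,x)\le1$, then with probability at least $1-\delta$,
$$\mathcal R\le C\Big(\sqrt{\tfrac{T\log(2T/\delta)}n}+\tfrac{T\log(2T/\delta)}n\Big).\tag{18}$$
In particular $\mathcal R\le C\log^{-2}N\le1/2$ with probability at least $1-N^{-A}$.

The second is the dual Sudakov inequality [16]. Let $|\cdot|_*$ be a seminorm on a Euclidean space and $\mathsf g$ a standard Gaussian vector. Then the Euclidean unit ball can be covered by $\exp(C\varepsilon^{-2}(\mathbb E|\mathsf g|_*)^2)$ balls of $|\cdot|_*$-radius $\varepsilon$.

Write $\epsilon=y-Sf_\rho$. Given the inputs, its coordinates are independent, centered and bounded by $2$.

**Lemma 3.** *Let $\Pi$ be a symmetric matrix that depends only on the inputs. With probability at least $1-N^{-A}$,*
$$|\langle\Pi\epsilon,\varphi(Sv)\rangle_n|\le C\|\Pi\|\,T^{-1/2}\,\Theta(v)\qquad\text{for all }\|v\|_K\le2\sqrt T.$$

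*Proof.* Condition on the inputs and assume $\|\Pi\|=1$. Fix $k\in\{1,\dots,n\}$ and a power of two $H\in[1,4\sqrt T]$. Let $V$ be the set of vectors $\varphi(Sv)$ with $\|v\|_K\le H$ that have at most $k$ nonzero coordinates.

Apply the dual Sudakov inequality on the span of the $K_{x_i}$, with $|v|_*=\max_i|v(x_i)|$. Here $\mathbb E|\mathsf g|_*\le\sqrt{2\log(2n)}$. Since $\varphi$ is $1$-Lipschitz, $V$ has an $\ell_\infty$-net $V_j\subset V$ of radius $2^{-j}H$ with $\log|V_j|\le C4^j\log N$. We take $V_0=\{0\}$.

A difference of two elements of $V$ has at most $2k$ nonzero coordinates. So the nearest points of $V_{j-1}$ and $V_j$ to a given element of $V$ are within Euclidean distance $3\sqrt{2k}\,2^{-j}H$ of each other. By Hoeffding's inequality and a union bound, every such link with $j\le\lceil\log_2n\rceil$ has Euclidean inner product at most $CH\sqrt{k\log N}$ in absolute value with $\Pi\epsilon$. This holds simultaneously for all $k$ and $H$ with probability at least $1-N^{-A}$.

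The remainder after the last net contributes at most $2\sqrt n\cdot\sqrt{2k}\,H/n$. Summing over the links gives
$$\sup_{u\in V}|\langle\Pi\epsilon,u\rangle_n|\le CH\sqrt{k/n}\;n^{-1/2}\log^{3/2}N\le CH\sqrt{k/n}\;T^{-1/2}.$$
If $\varphi(Sv)\ne0$, then $\|v\|_K>\sigma\ge1$. Take $k$ to be the size of its support, and take $H\in[\|v\|_K,2\|v\|_K]$. ∎

**Lemma 4.** *With probability at least $1-N^{-A}$, the inequalities (8) hold.*

*Proof.* Work on the event (16). Assumption 2 gives $f_\rho=L_K^ag$ with $\|g\|_K\le1$. As $2a\le1$, the Löwner–Heinz inequality then gives $f_\rho=(\hat L+\lambda)^ag'$ with $\|g'\|_K\le2$.

We have $Z_t=\Pi_tSf_\rho+\Pi_t\epsilon$ and $Z_t-Z_{t+1}=\eta SS^*Z_t$. For $t\le T$ we have $\lambda\le2/(t+1)$, so spectral calculus gives
$$\|\Pi_tSf_\rho\|_n\le\frac C{(t+1)^{1/2}},\qquad\|SS^*\Pi_tSf_\rho\|_n\le\frac C{(t+1)^{3/2+a}},$$
$$\|SS^*\Pi_tSf_\rho\|_\infty\le\|\hat L(I-\eta\hat L)^tf_\rho\|_K\le\frac C{(t+1)^{1+a}} .$$
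Together with $\|\varphi(Sv)\|_n\le\Theta(v)$, these prove (8) for the part $\Pi_tSf_\rho$.

The $i$th coordinate of $SS^*\Pi_t\epsilon$ is $\langle\Pi_tSK_{x_i},\epsilon\rangle_n$, and $\|\Pi_tSK_{x_i}\|_n\le C(t+1)^{-1/2}$. By Hoeffding's inequality, its absolute value is at most
$$C\sqrt{\frac{\log N}{n(t+1)}}\le C\big(T(t+1)\big)^{-1/2}$$
with high probability. This gives the first line of (8) for the noise part. The other two lines follow from Lemma 3 applied to $\Pi_t$ and to $\eta SS^*\Pi_t$, whose norms are at most $1$ and $1/(t+1)$. A union bound over $i$ and $t$, after increasing $A$, completes the proof. ∎

The last two lemmas assume (W2).

**Lemma 5.** *Suppose a unit vector $x_*$ has mass $1/2$, has outputs from the skewed law, and is orthogonal to all other inputs. Then $\|\mathbb Ef_T\|_\rho^2\ge c\vartheta^2$.*

*Proof.* Condition on the number $n_*$ of observations at $x_*$, and let a bar denote their average. If $n_*=0$, then $f_T(x_*)=0$. Otherwise put $\eta_*=\eta n_*/n$ and $u_t=f_t(x_*)$. Then
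$$u_{t+1}=(1-\eta_*)u_t+\eta_*\bar y-\eta_*\overline{\omega(y-u_t)} .$$
Since $0\le G'\le1$, (2) shows that $u_{t+1}$ is a convex combination of $u_t$ and the outputs. So $|u_t|\le1$. By (6), it follows that $|u_t|\le|\bar y|+C\vartheta$ and $|\mathbb E[u_T\mid n_*]|\le C\vartheta$.

If $n_*\ge n/4$, then (6) and $-\mathbb E\omega(y)=\nu$ give
$$-\mathbb E\big[\overline{\omega(y-u_t)}\mid n_*\big]\ge\nu-C\vartheta\,(n^{-1/2}+\vartheta)\ge\nu/2 .$$
In that case $\mathbb E[u_T\mid n_*]\ge\eta\nu/8$. The event $n_*<n/4$ has probability at most $e^{-n/8}$, so $\mathbb Eu_T\ge c\vartheta$. ∎

**Lemma 6.** *Suppose a problem satisfying Assumption 1 contains an admissible ladder with $nq\ge\log^2N$ and $nw_k\nu^2\ge\log^2N$ for all $k$. Then $\|\mathbb Ef_T\|_\rho^2\ge c\,qH_J^2$.*

*Proof.* Each $w_k$ is at least $1/n$, so there are at most $n$ rungs. By Bernstein's inequality, the following hold outside an event of probability $CNe^{-c\log^2N}$: $\hat q\le2q$; each rung has empirical mass in $[\frac34w_k,\frac54w_k]$; and $|F_k(0)-\nu|\le\nu/2$ for all $k$.

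By (6), $\psi'\in[\frac23,1]$ on $[-2,2]$. So (12) holds, and Proposition 2 gives $f_T(\mathsf a)\ge\eta H_J/40$. On the exceptional event, $|f_T(\mathsf a)|\le\sqrt T\le nH_J$. Thus $\mathbb Ef_T(\mathsf a)\ge cH_J$, and the apex has mass $q$. ∎

### 6.2 Proof of Theorem 1

Let $\Omega$ be the event on which (8) and $\mathcal R\le C\log^{-2}N$ hold for all the samples $D_1,\dots,D_m,D$. By (18), Lemma 4 and a union bound, $\Omega$ has probability at least $1-N^{-A}$.

On $\Omega$, Proposition 1 and (16) give $\|v_{T,D'}\|_\lambda^2\le C\,\Xi^+$ for each of these samples. By convexity the same bound holds for $\bar v^{\,0}$. For $l\ge1$, (17) and Proposition 3 give
$$\|\bar v^{\,l}-v_{T,D}\|_\lambda^2\le C\,\Xi^+\log^{-2}N .$$
This proves the statement in probability.

Outside $\Omega$, (7) and (17) bound the $\mathcal H_K$-norms of all these functions by $C\vartheta T^{l+p+3/2}$. With $A=2l+2p+4$, this event contributes at most $C\vartheta^2/N$ to their second moments. The statement in expectation follows. We also obtain
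$$\mathbb E\|\bar v^{\,l}-v_{T,D}\|_\rho^2\le C\,\Xi^+\log^{-2}N\qquad(l\ge1).\tag{19}$$
∎

### 6.3 Proof of Theorem 2

We first construct a problem on which $\|\mathbb Ef_T\|_\rho^2\ge c\,\Xi^-$ for every sample size in $[T\log^5N,N]$. Any unassigned mass is placed at the origin, with output $0$. Let $c_1\in(0,1)$ be a small constant, chosen below.

**Case 1: $c_1\sqrt\tau<2$.** Here $\Xi^-\le C\vartheta^2$, and the problem of Lemma 5 suffices. Its only nonzero eigenvalue is $1/2$, so it lies in $\mathcal P$.

**Case 2: $c_1\sqrt\tau\ge2$.** Let $J$ be the largest integer with $2^J\le c_1\sqrt\tau$. Prescribe the heights $H_k=10\sigma2^k/\eta$, so that $\zeta_k=G'(4^{k-1})$ for $k\ge1$. Set
$$\Sigma=\sum_{k=0}^J2^k\sqrt{\zeta_k},\qquad q=\frac{4^J}{160\,T\,\Sigma^2},\qquad t_k=\min\Big\{T,\Big\lfloor\frac1{160\,q\zeta_k}\Big\rfloor\Big\},\qquad w_k=\frac{H_k}{\nu\sqrt{t_k}},$$
with $t_k=T$ if $\zeta_k=0$.

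We check that this is an admissible ladder. Since $1\le\Sigma\le2^{J+1}$,
$$\frac1{640\,T}\le q\le\frac{\sigma^{-4p-2}}{160}.$$
Hence the $t_k$ are at least $2$. They are nondecreasing because $G'$ is nonincreasing. Since $\Sigma^2\ge4^J\zeta_J$, we have $t_J=T$. So (11) holds.

Next, $t_k^{-1}\le T^{-1}+320\,q\zeta_k$, and therefore
$$\sum_kw_k\le\frac{10\sigma}{\eta\nu}\Big(\frac{2^{J+1}}{\sqrt T}+\sqrt{320\,q}\;\Sigma\Big)\le\frac{40\,\sigma\,2^J}{\eta\nu\sqrt T}\le Cc_1 .$$
Choose $c_1$ so that this is at most $1/2$. Also $w_kt_k=H_k\sqrt{t_k}/\nu\ge1$.

For the capacity condition, note that $t_k^{-1/2}=w_k\nu/H_k\le2^{-k}/\sigma$. By (10), Assumption 3 holds once $\sigma_0$ is large.

The sample conditions of Lemma 6 follow from (4), because $qT\ge1/640$ and
$$Tw_k\nu^2\ge\nu\sigma\sqrt T\ge c\sqrt\tau\ge c .$$

For $k\ge1$, monotonicity of $G'$ gives
$$2^k\sqrt{\zeta_k}\le4\int_{2^{k-2}}^{2^{k-1}}\sqrt{G'(u^2)}\,du .$$
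Hence $\Sigma\le1+4\sqrt{\Gamma(\tau)}\le C\sqrt{\Gamma(\tau)}$. Since $4^J\asymp\tau$ and $\sigma^2\tau/T=\vartheta^2$, Lemma 6 yields
$$\|\mathbb Ef_T\|_\rho^2\ge c\,\frac{4^J}{T\,\Sigma^2}\,\sigma^24^J\ge c\,\vartheta^2\frac\tau{\Gamma(\tau)}=c\,\Xi^- .$$

**Averaging and communication.** For $l=0$ we have $\mathbb E\bar f_T^{\,0}=\mathbb Ef_{T,D_1}$, which proves the theorem. Now let $l\ge1$. The least squares estimators are linear in $y$ given the inputs, so they have mean zero. By (19), (5) and $\tau\le N$,
$$\|\mathbb E\bar f^{\,l}_T-\mathbb Ef_{T,D}\|_\rho^2\le C\,\Xi^+\log^{-2}N\le C\,\Xi^-/\log N .$$
The lower bound for sample size $N$ completes the proof. ∎

### 6.4 Proof of Corollary 1

The upper bound follows from Theorem 1 and the triangle inequality. The term $\Xi^-$ in the lower bound comes from Theorem 2.

The other term is the usual minimax bound [17]. To obtain it within $\mathcal P$, take the uniform distribution on $d=\lceil N^{s/(2r+s)}\rceil$ points and $K(x,x')=d^{1-1/s}\mathbf 1\{x=x'\}$. Let $y=\pm1$, with conditional means $\pm c\,d^{-r/s}$. All eigenvalues equal $d^{-1/s}$, so these problems lie in $\mathcal P$. Flipping one sign changes the law of $D$ by $O(c^2)$ in Kullback–Leibler divergence. Assouad's lemma gives risk at least a multiple of $d^{-2r/s}\asymp N^{-2r/(2r+s)}$.

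Items 1 and 2 follow because $\Xi^\pm\asymp\sigma^{-2}+\sqrt T\sigma^{-4}$ for the Fair loss, and $\Xi^\pm\asymp\sigma^{-4}+T\sigma^{-10}$ for the Welsch loss.

In item 3, necessity follows from $\Xi^-\ge\vartheta^2$. Conversely, if $\vartheta\lesssim T^{-r}$, then $\tau\le T\vartheta^2\lesssim1$, and so $\Xi^+\lesssim T^{-2r}$. ∎

### 6.5 Proof of Theorem 3

Put $\gamma=10/s$. For each pair of integers $(M,j)$ with $M\ge M_0$ and $M^\gamma\le4^j\le4^M$, take a ladder with
$$J=M-j,\qquad t_k=4^{j+k},\qquad w_k=M^{-4},\qquad q=4^{-j}/M .$$
Place these ladders and the point $x_*$ of Lemma 5 in mutually orthogonal subspaces of $\ell^2$.

The ladders with a given $M$ have total mass $O(M^{-2})$. By (10), they contribute $O(M^{-10})\lambda^{-s}$ to $\mathcal N(\lambda)$ for every $\lambda>0$. So for large $M_0=M_0(s)$, the total mass is at most one and Assumption 3 holds. Put the remaining mass at the origin, with output $0$.

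For each $M$ there are finitely many points, and their norms tend to zero as $M\to\infty$. Hence the input space is compact. This defines a pair in $\mathcal P$ that depends only on $s$.

Let $R=\tau/G(\tau)$, so that $\Xi^+=\vartheta^2R$, and let $C_2$ be a large constant. If $R\le C_2\log^\gamma(eT)$, then Lemma 5 proves the theorem.

Otherwise put $M=\lceil\log_4T\rceil$. Since $R\le C(1+\tau)$, taking $C_2$ and $\sigma_0$ large makes $M$ as large as we wish and gives
$$M^\gamma\le R\le T,\qquad\tau\ge cM^\gamma .$$
Let $j$ be the smallest integer with $4^j\ge M^\gamma T/R$. Then $M^\gamma\le4^j\le4^M$, so the ladder $(M,j)$ is present.

We check that it is admissible. Its heights $H_k=\nu M^{-4}2^{j+k}$ double, $t_J/4\le T\le t_J$, and $q\,t_0=1/M$. For $k\ge1$, put $\xi_k=(\eta H_{k-1}/(10\sigma))^2$. Then $\xi_k\asymp M^{-8}\tau t_k/T$, so $\xi_k\le\tau$. By Lemma 1 and $\gamma\ge10$,
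$$t_k\zeta_k\le t_k\frac{G(\tau)}{\xi_k}\le CM^8\frac TR\le4^j .$$
Thus $q\,t_k\zeta_k\le1/M\le1/160$ for all $k$.

Moreover, $qT\ge1/(4M)$ and $Tw_k\nu^2\ge cM^{-4}\tau\ge c$. Since $M\le C\log N$, condition (4) gives the sample conditions of Lemma 6. That lemma yields
$$\|\mathbb E\bar f^{\,0}_T\|_\rho^2\ge c\,\frac{4^{-j}}M\,\nu^2M^{-8}\,T\ge c\,\vartheta^2R\,M^{-9-\gamma}.$$
As $M\le C\log(eT)$, the theorem follows. ∎

## Appendix

**Proof of Lemma 1.** The function $G$ is concave and nondecreasing, with $G(0)=0$. Hence $G(\xi)/\xi$ is nonincreasing, $\xi G'(\xi)\le G(\xi)$, and $G(\xi)\ge G(1)\min\{\xi,1\}$.

Let $\Lambda(u)=\sqrt{\Gamma(u^2)}$. Then $\Lambda$ is concave and $u\Lambda'(u)\le\Lambda(u)\le u$. Therefore
$$G(\xi)=\int_0^{\sqrt\xi}2u\,\Lambda'(u)^2\,du\le\int_0^{\sqrt\xi}2\Lambda\Lambda'\,du=\Gamma(\xi)\le\xi .$$
For $\xi\le1$, this gives $\Gamma(\xi)\le G(\xi)/G(1)$. For $\xi\ge1$, the Cauchy–Schwarz inequality gives
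$$\Gamma(\xi)\le\log(1+\sqrt\xi)\int_0^{\sqrt\xi}(1+u)G'(u^2)\,du\le\big(1+G(\xi)\big)\log(1+\sqrt\xi),$$
and $1\le G(\xi)/G(1)$. ∎

**Proof of Lemma 2.** By (6), there is $c_0\in(0,1)$ such that $\frac12\le\psi'\le1$ on $[-2c_0\sigma,2c_0\sigma]$. Take $\sigma\ge2B/c_0$.

First let $|u|\le c_0\sigma$. Then $\varphi(u)=0$ and $u^2/4\le\ell(u)\le u^2/2$. We have
$$\chi(z,u)=\big[\ell(z-u)-\ell(z)+\psi(z)u\big]+\omega(z)u\ge\frac{u^2}4-C\vartheta|u|\ge\frac{u^2}8-C\vartheta^2 .$$
Also $\partial_z\chi=\omega(z)-\omega(z-u)$. If $|u|\le1$, its absolute value is at most $C\vartheta|u|\le C(\vartheta^2+u^2)$. If $|u|>1$, it is at most $|u|/2\le u^2$.

Now let $|u|>c_0\sigma$. Then $\ell(u)\ge c_0^2\sigma^2/4$ and $|u|/2\le|z-u|\le2|u|$. Concavity of $G$ gives $|\psi(x)|\le2\ell(x)/|x|$ and $\ell(2u)\le4\ell(u)$. Hence
$$|\partial_z\chi(z,u)|\le\frac{16\,\ell(u)}{|u|}+B+\sigma\le\frac{C\,\ell(u)}\sigma .$$
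Since $\chi(0,u)=\ell(u)$, integrating in $z$ gives $\chi(z,u)\ge\ell(u)/2$ for large $\sigma$. ∎
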